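# Average Case Complexity of Zero Finding for Many Equations at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether solving $m$ scalar equations requires $m$ times as much information as solving one. The $m$ functions are drawn independently from the conditional $r$-folded Wiener measure on $C^r([0,1])$, $r\ge1$, with a change of sign at the endpoints. A measurement is an adaptively chosen continuous linear functional that involves at most $k$ of the functions. Only measurements are counted. For all sufficiently small $\varepsilon$, and uniformly in $m$ and $k$, the minimal average cost of approximating a zero of each function with error $\varepsilon$ is of order

$$m\left(1+\frac{\log\log(1/\varepsilon)}{\min\{k,\log_2(m+1)\}}\right).$$

The upper bound uses only weighted sums of function values. The lower bound holds for arbitrary functionals.

Thus unrestricted measurements solve $m\ge\log(1/\varepsilon)$ equations at a constant cost per equation, whereas separate measurements cost about $\log\log(1/\varepsilon)$ per equation. The same bounds hold for solving $f(x)=y_j$ with one random function and $m$ equally spaced levels, provided $m\le\exp((\log(1/\varepsilon))^{1/3})$. There $k$ bounds the number of knots in a measurement.

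Mathematics Subject Classification: 65H05, 65Y20

Key words: zero finding, average case complexity, linear information, direct sum, pooled evaluations

## 1. Introduction

Novak, Ritter, and Woźniakowski (1995) determined the average case complexity of zero finding for the conditional $r$-folded Wiener measure with $r\ge2$. A hybrid secant-bisection method needs about $\log\log(1/\varepsilon)$ function values, and no method based on function and derivative values achieves a smaller order. The reason for their lower bound is local. Near each new knot the function has a rough part about which little is known, and this limits the progress of the next step.

This reason applies to each equation separately. One may therefore expect $m$ independent equations to require about $m\log\log(1/\varepsilon)$ measurements. Since the equations carry no information about each other, it is hard to see how a measurement such as $f_1(x_1)+w f_2(x_2)$ could help.

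We prove that such *pooled evaluations* do help, and we determine by how much. Pooling $k$ function values saves a factor of order $k$, until $k$ reaches $\log m$ or the cost has dropped to order $m$. No continuous linear functionals save more. Once $m\ge\log(1/\varepsilon)$, the order of the cost per equation no longer depends on the accuracy.

The effect also occurs for a single function whose inverse is to be tabulated. For $m=\lceil\log(1/\varepsilon)\rceil$ levels, the complexity is of order $m\log m$ with function and derivative values, and of order $m$ with linear information.

The saving comes from a redundancy in superlinear iterations. After a zero has been located, the function values that led to it can be recomputed from the last secant line, with more digits than were needed at the time. These spare digits can carry data about other equations. Such data can be read only after a delay, and the delay doubles with each additional layer. This produces the factor $\log m$.

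Earlier optimality results that we know concern one equation at a time. Sikorski (1982) proved that bisection is optimal in the worst case even for linear information. Brent, Winograd, and Wolfe (1973) bounded the order of iterations with memory. Colbrook (2026) proved the Kung–Traub conjecture, and his lower bound at a fixed scale allows arbitrary linear observations. Wang, Chen, and Xia (2026) found minimax rates for monotone concave functions of finite smoothness. For the comparison of function values with linear information in approximation problems, see Novak and Woźniakowski (2011). We know of no earlier result on the joint cost of several zero finding problems under linear information.

For discrete problems such *direct sum* questions are well studied, see Feder, Kushilevitz, Naor, and Nisan (1995) and, for linear queries, Besselman et al. (2025). A saving of order $\log m$ occurs in coin weighing, see Erdős and Rényi (1963) and Lindström (1965). It rests on the integrality of the data, which is not available here.

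We borrow three ideas. Adding signals of different magnitudes and removing them successively is superposition coding, see Cover (1972). Reading old observations with the help of later ones resembles the backward decoding of Willems and van der Meulen (1985). The lower bound uses the fact that a zero is unlikely to lie near a few points that are fixed before the next answer is known. Versions of this argument appear in Novak, Ritter, and Woźniakowski (1995) and in Colbrook (2026).

We stress that our cost is the number of measurements. We claim no saving in arithmetic operations, nor for an oracle that must compute a sum term by term. The sharp constants and the case $r=0$ are not determined.

## 2. Problem formulation and main results

Fix an integer $r\ge1$ and boundary values $a_i,b_i$ with $a_0<0<b_0$. Let

$$F=\{f\in C^r([0,1]):\ f^{(i)}(0)=a_i,\ f^{(i)}(1)=b_i\ \text{ for } i=0,\dots,r\}.$$

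Integrate a Brownian path $r$ times and subtract the polynomial of degree at most $2r+1$ that puts the result into $F$. The resulting distribution $P$ is the conditional $r$-folded Wiener measure. Throughout, $c$ denotes positive constants that depend only on $r$ and the boundary values and may change from line to line.

We consider two problems.

**Problem I.** The input is $(f_1,\dots,f_m)\in F^m$, with independent components of distribution $P$.

**Problem II.** The input is one function $f$ of distribution $P$. We put $f_j=f-y_j$, where

$$y_j=\frac{a_0}{2}+\frac{j\,(b_0-a_0)}{2m},\qquad j=1,\dots,m.$$

In both problems we want an approximation $z_j\in[0,1]$ to a zero of each $f_j$.

A *measurement* is a continuous linear functional of the input. In Problem I it has *width* at most $k$ if it depends on at most $k$ components. In Problem II it has width at most $k$ if it is a linear combination of values of $f,\dots,f^{(r)}$ at no more than $k$ knots. The value $k=\infty$ imposes no restriction. A *pooled evaluation* with $k$ terms is a sum

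$$w_1f_{j_1}(x_1)+\dots+w_kf_{j_k}(x_k).$$

In either problem it is obtained from one measurement of width at most $k$.

A method performs measurements $\Lambda_1,\Lambda_2,\dots,\Lambda_\nu$ and then returns $z_1,\dots,z_m$. The choice of each measurement, the decision to stop, and the output are Borel functions of the data obtained so far. The error $\Delta_j$ is either the distance from $z_j$ to the nearest zero of $f_j$ (root sense) or $|f_j(z_j)|$ (residual sense). The *average error* is $m^{-1}\sum_jE\Delta_j$, and the *average cost* is $E\nu$. Define

$$\Phi(\varepsilon,m,k)=m\left(1+\frac{\log\log(1/\varepsilon)}{\min\{k,\log_2(m+1)\}}\right).$$

In Section 3 we prove the following upper bound.

**Theorem A** *Consider either problem, and let $m\in\mathbb N$, $k\in\mathbb N\cup\{\infty\}$, and $0<\varepsilon\le e^{-e}$. There is a method that uses only pooled evaluations with at most $k$ terms, terminates for every input with $\max_j\Delta_j\le\varepsilon$ in both senses, and satisfies*

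$$E\nu\le c\,\Phi(\varepsilon,m,k).$$

In Section 4 we show that this order cannot be improved, even with general functionals and a weaker error requirement.

**Theorem B** *There is $\varepsilon_0>0$, depending only on $r$ and the boundary values, with the following property. Let $0<\varepsilon\le\varepsilon_0$. Consider Problem I with arbitrary $m$, or Problem II with $m\le\exp((\log(1/\varepsilon))^{1/3})$. Every method with measurements of width at most $k$ and average error at most $\varepsilon$, in either sense, satisfies*

$$E\nu\ge c\,\Phi(\varepsilon,m,k).$$

For one equation and Hermite information, an adaptive stopping rule is essential, since a fixed budget must be of order at least $\log(1/\varepsilon)$, see Ritter (1994). For many equations, the constant cost per equation can be achieved with a fixed budget.

**Theorem C** *Consider Problem I with $k=\infty$, sufficiently small $\varepsilon$, and $m\ge(\log(1/\varepsilon))^3$. There is a method with average error at most $\varepsilon$ in both senses that uses at most $c\,m$ pooled evaluations for every input.*

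## 3. A pooled secant-bisection method and proof of the upper bounds

We first explain the idea. Let $g'$ be Hölder continuous with exponent $1/3$, and let a well conditioned zero of $g$ lie in a small interval of length $h$. To shrink the interval to length $h^{9/8}$, it suffices to know $g$ at the endpoints with error about $h^{6/5}$. Later, a secant line through two points of this interval reproduces these values with error about $h^{4/3}$. The range between $h^{6/5}$ and $h^{4/3}$ is therefore free. We fill it with values of other functions that are at a much earlier stage of their iteration.

Two difficulties arise. The other functions must wait until $g$ is finished, and an ill conditioned function must not spoil those with which it is pooled. We resolve the first by a pipeline. We resolve the second by keeping all intervals nested, so that the decoding error has a bound that holds whether or not the intervals contain zeros.

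For $g\in C^1([0,1])$ let

$$M(g)=1+\|g\|_\infty+\|g'\|_\infty+\sup_{x\ne x'}\frac{|g'(x)-g'(x')|}{|x-x'|^{1/3}},\qquad v(g)=\inf_{z\in g^{-1}(0)}|g'(z)|.$$

The following lemma extends estimates from Lemmas 3.1 and 3.2 of Novak, Ritter, and Woźniakowski (1995) to $r=1$ and to nonzero levels.

**Lemma 3.1** *Let $f$ have distribution $P$. Uniformly for $y\in[a_0/2,b_0/2]$ and $v>0$,*

$$E\exp(M(f-y))\le c\qquad\text{and}\qquad P(v(f-y)<v)\le c\,v.$$

**Proof:** Brownian paths are Hölder continuous with exponent $1/3$, so $M(f)<\infty$ almost surely. An almost surely finite measurable seminorm of a Gaussian vector has Gaussian tails, see Ledoux and Talagrand (1991, Section 3.1). This gives the first estimate.

The density of $f(x)$ on $[3a_0/4,3b_0/4]$ is bounded uniformly in $x\in\,]0,1[$. Indeed, away from the endpoints the variance is bounded below. Near the endpoints the mean has distance at least some $d>0$ from this interval, and then the Gaussian density is at most $1/d$ on it.

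If $v(f-y)<v$, the set $\{x:|f(x)-y|\le vu\}$ has length at least $2u$ for all small $u$. Fatou's lemma yields

$$P(v(f-y)<v)\le\liminf_{u\to0}\frac1{2u}\int_0^1P(|f(x)-y|\le vu)\,dx\le c\,v.\qquad\square$$

We now define the *pipeline with $K$ stages*. It is given functions $g_1,\dots,g_n\in C^1([0,1])$ and intervals $I_{j,1}\subset[0,1]$ of a common length $h_1\le1/2$. Put

$$h_{i+1}=h_i^{9/8},\qquad d_i=2^{K-i},\qquad i=1,\dots,K.$$

For each $j$ the pipeline computes nested intervals $I_{j,i}=[x^-_{j,i},x^+_{j,i}]$ of length $h_i$, for $i\le K+1$. Let $A_j$ be the affine function that agrees with $g_j$ at the endpoints of $I_{j,K+1}$.

In all sums below, stage indices run through $1,\dots,K$, and terms with a function index outside $\{1,\dots,n\}$ are omitted. In round $t$, for each residue $\rho$ modulo $30$ and each sign, we measure

$$W^\pm_{t,\rho}=\sum_{i\equiv\rho}h_i^{-5/4}\,g_{t+d_i}\big(x^\pm_{t+d_i,i}\big).\tag{3.1}$$

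Thus function $j$ enters the pool for stage $i$ in round $j-d_i$.

The step $\mathrm{REFINE}(j,i)$ uses no measurements. With $t=j-d_i$ and $\rho\equiv i$, it computes

$$\widetilde g^{\pm}_{j,i}=h_i^{5/4}\Big(W^\pm_{t,\rho}-\sum_{i'>i,\ i'\equiv\rho}h_{i'}^{-5/4}\,A_{t+d_{i'}}\big(x^\pm_{t+d_{i'},i'}\big)\Big).\tag{3.2}$$

Let $\widetilde A$ be the affine function with the values $\widetilde g^\pm_{j,i}$ at $x^\pm_{j,i}$. Let $\xi$ be the leftmost minimizer of $|\widetilde A|$ on $I_{j,i}$. Then $I_{j,i+1}$ is the subinterval of $I_{j,i}$ of length $h_{i+1}$ whose midpoint is closest to $\xi$. It contains every point of $I_{j,i}$ within distance $h_{i+1}/2$ of $\xi$.

The pipeline is as follows.

```
for t := 1 − d_1, ..., n do
    if t ≥ 1 then
        REFINE(t, K);
        evaluate g_t at both endpoints of I_{t,K+1} and form A_t
    fi;
    for i := 2, ..., K do
        if 1 ≤ t + d_i ≤ n then REFINE(t + d_i, i − 1) fi
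    od;
    measure the 60 sums (3.1)
od
```

All data are available when they are needed. The step $\mathrm{REFINE}(j,K)$ is called in round $j$ and uses only sums from round $j-1$. For $i<K$, the step $\mathrm{REFINE}(j,i)$ is called in round $j-d_{i+1}$. It uses sums from round $j-d_i$ and lines $A_u$ with

$$u\le j-d_i+d_{i+1}=j-d_{i+1},$$

and these have already been formed.

The pipeline uses at most

$$62\,(n+2^{K-1})\tag{3.3}$$

pooled evaluations, each with at most $K$ terms. Put $M_j=M(g_j)$ and

$$Z_t=\sum_{i}h_i^{1/12}M_{t+d_i}.$$

Since $h_i\le2^{-(9/8)^{i-1}}$, we have

$$\sum_tZ_t\le c\sum_{j}M_j.\tag{3.4}$$

**Lemma 3.2** *For all $j\le n$ and $i\le K$,*

$$\big|\widetilde g^\pm_{j,i}-g_j(x^\pm_{j,i})\big|\le h_i^{6/5}Z_{j-d_i}.$$

**Proof:** The slope of $A_u$ is a value of $g_u'$ on $I_{u,K+1}$, and $I_{u,K+1}\subset I_{u,i'}$. Hence $|g_u-A_u|\le M_uh_{i'}^{4/3}$ on $I_{u,i'}$.

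Let $t=j-d_i$ and insert (3.1) into (3.2). A term with $i'>i$ contributes to the error at most

$$h_i^{5/4}\,h_{i'}^{-5/4}\,h_{i'}^{4/3}M_{t+d_{i'}}\le h_i^{6/5}\,h_{i'}^{1/12}M_{t+d_{i'}}.$$

For a term with $i'<i$ we have $i-i'\ge30$. Since $(9/8)^{30}>30$, this gives $h_i\le h_{i'}^{30}$, and so $h_{i'}^{-4/3}\le h_i^{-1/20}$. Such a term contributes at most

$$h_i^{5/4}\,h_{i'}^{-5/4}M_{t+d_{i'}}\le h_i^{6/5}\,h_{i'}^{1/12}M_{t+d_{i'}}.$$

Summation proves the lemma. $\square$

**Lemma 3.3** *Let $i\le K$ and $v>0$. The number of indices $j$ for which $g_j$ has a zero $z\in I_{j,i}\setminus I_{j,i+1}$ with $|g_j'(z)|\ge v$ is at most*

$$c\,v^{-1}h_i^{3/40}\sum_jM_j.$$

**Proof:** Take such $j$ and $z$, and let $T(x)=g_j'(z)(x-z)$. On $I_{j,i}$ we have $|g_j-T|\le M_jh_i^{4/3}$. By Lemma 3.2,

$$|\widetilde A-T|\le\eta:=h_i^{6/5}(M_j+Z_{j-d_i})$$

holds at both endpoints of $I_{j,i}$, and therefore on the whole interval. Thus $|\widetilde A(\xi)|\le|\widetilde A(z)|\le\eta$ and $v|\xi-z|\le|T(\xi)|\le2\eta$.

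On the other hand, $z\notin I_{j,i+1}$ implies $|\xi-z|>h_i^{9/8}/2$. Hence

$$M_j+Z_{j-d_i}>\tfrac14\,v\,h_i^{-3/40}.$$

Sum over these $j$ and use (3.4). $\square$

The *pooled secant-bisection method* works in passes $p=1,2,\dots$. Each unfinished equation has a bracket at whose endpoints $f_j$ is nonpositive and nonnegative, respectively. Initially this is $[0,1]$. Let $n_p$ be the number of equations that are unfinished at the start of pass $p$, so that $n_1=m$. If $n_p=0$ the method stops. Otherwise it performs three steps.

1. Bisect each bracket once. Its length is now $2^{-p}$.

2. Put $K_p=\min\{k,\lceil\log_2(n_p+1)\rceil\}$. Starting from the brackets, run the pipeline repeatedly, each time from the intervals produced by the previous run. Each run has $K_p$ stages, except that the last is shortened so as to end at the first length not exceeding $2^{-p}\varepsilon$. The brackets themselves are not changed.

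3. For each equation, test both its final interval and its bracket. If one of them, say $[x,x']$, satisfies
$$x'-x\le\varepsilon,\qquad f_j(x)f_j(x')\le0,\qquad|f_j(x)|\le\varepsilon,$$
put $z_j=x$ and declare the equation finished.

The function values in step 3 have already been computed exactly. The test guarantees $\Delta_j\le\varepsilon$ in both senses. Since $f_j$ is Lipschitz continuous, its bracket passes the test for large $p$. So the method terminates for every input.

**Lemma 3.4** *For every input and every $p$,*

$$n_{p+1}\le\#\{j\le m:\ v(f_j)<2^{-p/40}\}+c\,2^{-p/40}\sum_{j=1}^mM(f_j).\tag{3.5}$$

**Proof:** Put $v=2^{-p/40}$. Consider the unfinished equations with $v(f_j)\ge v$, and fix a zero in each of their brackets. The lengths in step 2 are $2^{-p(9/8)^i}$, $i\ge0$, and

$$\sum_{i\ge0}2^{-(3/40)\,p\,(9/8)^i}\le c\,2^{-3p/40}.$$

By Lemma 3.3, at most $c\,2^{-p/20}\sum_jM(f_j)$ of these zeros lie outside their final intervals. Moreover, at most $2^{-p/4}\sum_jM(f_j)$ equations have $M(f_j)>2^{p/4}$.

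Every other equation under consideration is finished in this pass. Indeed, its final interval has length at most $2^{-p}\varepsilon$ and contains a zero with $|f_j'|\ge v$. On this interval $f_j'$ varies by at most $2^{p/4}2^{-p/3}<v$. So $f_j$ is monotone there, and the sign condition holds. Also $|f_j|\le2^{p/4}2^{-p}\varepsilon\le\varepsilon$ on the interval. $\square$

**Proof of Theorem A:** Step 2 has at most $c\log\log(1/\varepsilon)$ stages in total. Since $2^{K_p-1}\le n_p$, each run costs at most $124\,n_p$ by (3.3). The cost of pass $p$ is therefore at most

$$c\,n_p\big(1+\log\log(1/\varepsilon)/K_p\big).\tag{3.6}$$

For $1\le n\le m$ we have

$$\frac{\log_2(m+1)}{\log_2(n+1)}\le1+\log_2\frac mn\le2\sqrt{m/n}.$$

Consequently (3.6) is at most $c\sqrt{n_p/m}\;\Phi(\varepsilon,m,k)$. Lemmas 3.1 and 3.4 give $En_p\le c\,m\,2^{-p/40}$. This uses only the distributions of the individual $f_j$, so it holds for both problems. By Jensen's inequality,

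$$E\nu\le c\,\Phi(\varepsilon,m,k)\sum_{p\ge1}2^{-p/80}.\qquad\square$$

**Proof of Theorem C:** Apply the method with accuracy $\varepsilon/2$, and let $p_0=\lceil40\log_2(m/\varepsilon^2)\rceil$. The bound on $En_{p_0}$ shows that $n_{p_0}=0$ except with probability $c\,\varepsilon^2$.

By the assumption on $m$, we have $p_0\le c\,m^{1/3}$ and $\log\log(1/\varepsilon)\le\log m$. By (3.6), the passes $p<p_0$ with $n_p\le\sqrt m$ together cost at most $c\,m^{5/6}\log m\le c\,m$. Each pass with $n_p>\sqrt m$ costs at most $c\,n_p$. Summing (3.5) gives

$$\sum_pn_p\le m+c\sum_{j=1}^mX_j,\qquad X_j=M(f_j)+\max\{0,\log(1/v(f_j))\}.$$

The $X_j$ are independent and identically distributed, and by Lemma 3.1 they have a finite exponential moment of some positive order. Chernoff's bound yields $\sum_jX_j\le c\,m$ except with probability $e^{-m}\le\varepsilon^2$.

Thus $\nu\le c\,m$ except with probability $c\,\varepsilon^2$. Stop after this many measurements, and return $z_j=0$ for unfinished equations. Their error is at most $\max\{1,|a_0|\}$. The average error is then at most $\varepsilon/2+c\,\varepsilon^2\le\varepsilon$. $\square$

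**Remark 3.1** The pipeline does not rely on very long numbers. Multiply (3.1) by $h_K^{5/4}$, so that all weights are at most one. Suppose that every value requested by the pipeline has absolute error at most $h_{K+1}^{4/3}$. This changes $A_u$ on $I_{u,i}$ by at most $3h_i^{4/3}$, and adds a further error of at most $h_i^{5/4}$ to (3.2). Since $M_j\ge1$, Lemma 3.3 remains true with a larger constant. In pass $p$ we have $h_{K+1}\ge(2^{-p}\varepsilon)^{9/8}$, so the precision $(2^{-p}\varepsilon)^{3/2}$ suffices for step 2.

## 4. Proof of the lower bounds

In this section we prove Theorem B. We divide the progress on each equation into about $\log\log(1/\varepsilon)$ phases. The main point is that $T$ consecutive measurements can contain complete phases of at most $T$ equations.

We assume throughout that $\varepsilon$ is small enough, depending only on $r$ and the boundary values. Put

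$$s=r+\tfrac12,\qquad\ell=\log(1/\varepsilon),\qquad R=\exp(\ell^{1/3}),$$

and define thresholds

$$\delta_0=\exp(-\ell^{1/2}),\qquad\delta_{i+1}=\delta_i^{2s+1}.$$

Let $L$ be the largest integer with $\delta_L\ge\varepsilon^{1/4}$. Then $c\log\ell\le L\le\log\ell$. Any fixed power of $R$, multiplied by $\delta_0$, tends to zero with $\varepsilon$.

We treat the two problems together, regarding the input as one function $f$ on a domain $D$ that is divided into *pieces*. In Problem I, $D$ is the disjoint union of $m$ copies of $[0,1]$, and these are the pieces. The point $z_j$ lies in the $j$th copy, and we put $y_j=0$. In Problem II, $D=[0,1]$, and the pieces are $\lceil R^4\rceil$ subintervals of equal length.

The Cameron–Martin space $H$ of the input consists of the functions $g$ on $D$ that belong to $W_2^{r+1}$ on each copy of $[0,1]$ and vanish with their first $r$ derivatives at its endpoints. The norm is $\|g\|_H=\|g^{(r+1)}\|_{L_2(D)}$. This follows from the construction of $P$, because subtracting the interpolating polynomial is the orthogonal projection onto these functions.

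For a piece $J$, let $H_J$ consist of the elements of $H$ that vanish outside $J$. These subspaces are mutually orthogonal. A measurement of width $k$ is nonzero on at most $k$ of them.

Let $\psi$ be the positive multiple of $(1-u^2)_+^{r+1}$ with $\|\psi^{(r+1)}\|_{L_2}=1$, and put $c_0=\psi(0)$. If $[x-h,x+h]$ lies in a copy of $[0,1]$, the *bump*

$$h^s\,\psi((\cdot-x)/h)\tag{4.1}$$

is a unit vector in $H$. It is supported in $[x-h,x+h]$ and has the value $c_0h^s$ at $x$.

For a given input and a point $x$ in a piece $J$, define

$$\sigma_n(x)=\max\{|g(x)|:\ g\in H,\ \|g\|_H\le1,\ \Lambda_1g=\dots=\Lambda_ng=0\},$$

and define $\tau_n(x)$ in the same way with $H_J$ in place of $H$. Both quantities are continuous in $x$ and nonincreasing in $n$, and $\tau_n\le\sigma_n$.

We use the following standard fact on adaptive information, see Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6). Given the first $n$ data, $f(x)$ is Gaussian with standard deviation $\sigma_n(x)$. Consequently

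$$\operatorname{Prob}\big(|f(x)-y|\le u\ \big|\ \text{first } n \text{ data}\big)\le u/\sigma_n(x).\tag{4.2}$$

The first $n$ data also determine $\Lambda_{n+1}$, and hence the function $\tau_{n+1}$.

**Lemma 4.1** *Let $g_1,\dots,g_{T+1}\in H$ be unit vectors, supported in closed intervals with disjoint interiors and annihilated by $\Lambda_1,\dots,\Lambda_t$. Let $x_j$ lie in the $j$th interval. Then their span contains a unit vector $g$ that is annihilated by $\Lambda_1,\dots,\Lambda_{t+T}$ and satisfies*

$$|g(x_j)|\ge|g_j(x_j)|/\sqrt{T+1}$$

*for at least one $j$.*

**Proof:** The $g_j$ are orthonormal. The $T$ additional linear conditions have a solution $g=\sum_j\alpha_jg_j$ with $\sum_j\alpha_j^2=1$. Some $|\alpha_j|$ is at least $(T+1)^{-1/2}$, and $g(x_j)=\alpha_jg_j(x_j)$. $\square$

Now consider a method with average error at most $\varepsilon$. We may assume $E\nu<\infty$. Put $N=\lfloor8E\nu\rfloor$, so that $\operatorname{Prob}(\nu>N)\le1/8$. We modify the method to use exactly $N$ measurements. If $\nu<N$ we append zero functionals, and if $\nu>N$ we stop early and return $z_j=0$ for all $j$. From now on $z_j$ is the output of the modified method. It suffices to bound $N$ from below.

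The next lemma says that, at every approximate solution, the local uncertainty after one more measurement is at least a fixed power of the present uncertainty.

**Lemma 4.2** *Let $m\le R$ and $N\le R^2$. Outside an event of probability at most $c\,R^{12}\delta_0$, the following holds whenever $\|f'\|_\infty\le R^2$. For all $0\le n<N$, $0\le i<L$, $j\le m$, and $z\in D$, the conditions*

$$|f(z)-y_j|\le\varepsilon^{1/2}\qquad\text{and}\qquad\sigma_n(z)\ge\delta_i$$

*imply*

$$\tau_{n+1}(z)\ge\sqrt{N+1}\;\delta_{i+1}.$$

**Proof:** Fix $n,i,j$ and condition on the first $n$ data. Put $h=\delta_i^2$, so that $h\ge\varepsilon^{1/2}$. Since $c_0/\delta_i\ge R^2+1$, we have

$$\theta:=\frac{c_0h^s}{\sqrt{N+1}}\ge\sqrt{N+1}\;\delta_{i+1}.$$

The set

$$B=\{z\in D:\ \sigma_n(z)\ge\delta_i,\ \tau_{n+1}(z)<\theta\}$$

is determined by the data on which we have conditioned.

A piece $J$ cannot contain $n+2$ points of $B$ that have mutual distances at least $2h$ and distance at least $h$ from the endpoints of $J$. Otherwise Lemma 4.1, applied to the bumps (4.1) with $t=0$ and $T=n+1$, would give $\tau_{n+1}\ge\theta$ at one of these points.

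A maximal $2h$-separated subset of $B\cap J$ therefore has at most $N+2$ points. Choose one for each piece. Suppose that $\|f'\|_\infty\le R^2$ and that $|f(z)-y_j|\le\varepsilon^{1/2}$ for some $z\in B$. Then one of the chosen points $x$ satisfies

$$|f(x)-y_j|\le\varepsilon^{1/2}+2hR^2\le3R^2h.$$

For each $x$, this has conditional probability at most $3R^2h/\delta_i\le3R^2\delta_0$ by (4.2).

There are at most $2R^4$ pieces and at most $NLm\le R^4$ triples $(n,i,j)$. A union bound completes the proof. $\square$

**Proposition 4.1** *Theorem B holds for both problems if $m\le R$.*

**Proof:** Since $\Phi(\varepsilon,m,k)\le R^2$, we may assume $N\le R^2$.

By Markov's inequality, the errors of the original method satisfy $\sum_j\Delta_j\le8m\varepsilon$ with probability at least $7/8$. By Lemma 3.1, $\|f'\|_\infty\le R^2$ except with probability $c/R$. If these two bounds hold and $\nu\le N$, then for either error criterion

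$$|f(z_j)-y_j|\le8R^3\varepsilon\le\varepsilon^{1/2},\qquad j=1,\dots,m.\tag{4.3}$$

The outputs are determined by the $N$ data. By (4.2), the probability that (4.3) holds while $\sigma_N(z_j)\ge\delta_L$ for some $j$ is at most $m\varepsilon^{1/4}$.

We can therefore fix an input for which $\|f'\|_\infty\le R^2$, the bound (4.3) and the conclusion of Lemma 4.2 hold, and $\sigma_N(z_j)<\delta_L$ for all $j$. The rest of the proof is deterministic.

No piece contains two of the points $z_j$. This is clear in Problem I. In Problem II, $f$ varies by at most $R^{-2}$ on a piece, whereas the levels are at least $c/R$ apart. Let $J_j$ be a piece containing $z_j$.

Since $y_j\in[a_0/2,b_0/2]$, the point $z_j$ has distance at least $c\,R^{-2}$ from the endpoints of its copy of $[0,1]$. The bump (4.1) shows that

$$\sigma_0(z_j)\ge c\,R^{-2s}\ge\delta_0.\tag{4.4}$$

Hence the times

$$t_{j,i}=\min\{n:\ \sigma_n(z_j)<\delta_i\},\qquad i=0,\dots,L,$$

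lie in $\{1,\dots,N\}$. Lemma 4.2 with $n=t_{j,i}-1$ gives

$$\tau_{t_{j,i}}(z_j)\ge\sqrt{N+1}\;\delta_{i+1},\qquad0\le i<L.\tag{4.5}$$

We call the intervals $]t_{j,i},t_{j,i+1}]$, $0\le i<L$, the *phases* of equation $j$. There are $mL$ phases in all, and those of one equation are disjoint.

**Claim 1** *Each phase is nonempty, and $mL\le kN$.*

By (4.5), $\tau_n(z_j)\ge\delta_{i+1}$ for $n=t_{j,i}$. For $n=t_{j,i+1}$ we have $\tau_n(z_j)\le\sigma_n(z_j)<\delta_{i+1}$. So some measurement during the phase is nonzero on $H_{J_j}$. One measurement can have this property for at most $k$ indices $j$.

**Claim 2** *For integers $0\le t\le t+T\le N$, the interval $]t,t+T]$ contains phases of at most $T$ different equations.*

Suppose that it contains a phase $]t_{j,i(j)},t_{j,i(j)+1}]$ for each of $T+1$ indices $j$. By (4.5) and monotonicity, there are unit vectors $g_j\in H_{J_j}$ that are annihilated by $\Lambda_1,\dots,\Lambda_t$ and satisfy

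$$|g_j(z_j)|\ge\sqrt{N+1}\;\delta_{i(j)+1}.$$

Lemma 4.1 yields $\sigma_{t+T}(z_j)\ge\delta_{i(j)+1}$ for one of these indices. This contradicts $t_{j,i(j)+1}\le t+T$.

**Claim 3** *We have $mL\le N\,(12\lceil\log_2m\rceil+13)$.*

Fix an integer $p\ge0$ and count the phases whose length lies in $]2^{p-1},2^p]$. If there are any, then $2^p<2N$. Each of them is contained in one of the windows

$$]u2^p,(u+2)2^p]\ \cap\ ]0,N],\qquad u=0,\dots,\lceil N/2^p\rceil-1.$$

By Claim 2, a window contains phases of at most $2^{p+1}$ equations. It contains at most three phases of the given size for each equation. The number of such phases is thus at most

$$6\cdot2^p\,\lceil N/2^p\rceil\le12N.$$

The values $p=0,\dots,\lceil\log_2m\rceil$ cover all phases of length at most $m$. Each equation has at most $N/m$ longer phases, which adds at most $N$. This proves Claim 3.

Finally, Claim 2 with $t=0$ and $T=N$ gives $N\ge m$. Together with Claims 1 and 3 and $L\ge c\log\ell$, this yields $N\ge c\,\Phi(\varepsilon,m,k)$. $\square$

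**Proof of Theorem B:** It remains to consider Problem I with $m>R$. Then $\log_2(m+1)\ge\log\ell$, so that

$$\Phi(\varepsilon,m,k)\le2m+(m\log\ell)/k.$$

We bound $E\nu$ from below by each of the two terms, up to a constant.

For the first term, call an index $j$ *good* if

$$\|f_j'\|_\infty\le R^2,\qquad|f_j(z_j)|\le\varepsilon^{1/2},\qquad\sigma_N(z_j)<\varepsilon^{1/4}.$$

By Markov's inequality, Lemma 3.1, and (4.2), the expected fraction of indices that are not good is at most

$$\tfrac18+c\,R^{-2}+R^2\varepsilon^{1/2}+\varepsilon^{1/4}<\tfrac12.$$

Fix an input with at least $m/2$ good indices. For these, the argument leading to (4.4) gives $\sigma_0(z_j)\ge\delta_0\ge2\varepsilon^{1/4}$.

For good $j$, let $e_j\in H$ be the normalized representer of evaluation at $z_j$. It is supported in the $j$th copy of $[0,1]$, so the $e_j$ are orthonormal. Let $\Pi$ be the orthogonal projection in $H$ whose kernel is the common kernel of $\Lambda_1,\dots,\Lambda_N$. Then

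$$\sigma_N(z_j)^2=\sigma_0(z_j)^2\,\big(1-\|\Pi e_j\|_H^2\big),$$

and hence $\|\Pi e_j\|_H^2\ge3/4$. Therefore

$$N\ge\operatorname{trace}\Pi\ge\sum_{j\text{ good}}\|\Pi e_j\|_H^2\ge3m/8.$$

For the second term, let $k<\infty$ and return to the original method. Let $\nu_j$ be the number of measurements that depend on $f_j$. Then $\sum_j\nu_j\le k\nu$. At least $m/2$ indices satisfy $E\Delta_j\le2\varepsilon$.

Fix such a $j$. By independence and Markov's inequality, we can fix the other $m-1$ functions so that the method terminates for almost every $f_j$, the conditional mean of $\Delta_j$ is at most $6\varepsilon$, and the conditional mean of $\nu_j$ is at most $3E\nu_j$. All contributions of the fixed functions are known. We thus obtain a method for $f_j$ alone that uses $\nu_j$ measurements.

Proposition 4.1 with $m=1$ and accuracy $6\varepsilon$ gives $E\nu_j\ge c\log\ell$. Summing over these indices, we obtain

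$$k\,E\nu\ge c\,m\log\ell.$$

This completes the proof of Theorem B. $\square$
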